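# Matching Bounds on the Price of Anarchy of Atomic Flows with Decomposable Latency Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapoor and Shin studied selfish routing when the delay on an edge is a polynomial in the flows of the individual commodities. For $k$ atomic commodities and decomposable $\theta$-complete delays with $N$ terms and coefficients in $[1,a]$, they placed the worst price of anarchy between $\Omega(a)$ and $O(a^{\theta+2}N^{\theta+1})$. We construct networks that show how far these bounds can be improved, and we prove matching upper bounds.

Let $\theta\ge2$. For delays without cross terms and $k\ge\theta^3$, the worst price of anarchy is $a\,(k/(\mathrm e\theta))^{\theta-1}$, up to a factor polynomial in $\theta$. For large $\theta$ this is far below the non-atomic value, reversing the comparison known for aggregate delays. For convex delays and fixed $\theta$, the worst price of anarchy is $\Theta(ak^{\theta-1})$, and it is $\Theta(a^{1/(\theta+1)}k^{\theta-1})$ if the delays are also uniform. Without convexity it is $\Theta(aN^{\theta-1}+a^{(\theta+1)/2}N^{(\theta-1)/2})$, for fixed $\theta$ and $N\ge13\theta^2\log_2(2a)$.

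For uniform affine delays and an unrestricted number of commodities, the value is exactly $\frac32+\frac{\sqrt5}{4}(\sqrt a+1/\sqrt a)$. The earlier bound, $\sqrt a+2$, covered only two commodities.

## 1 Introduction

A truck and a car on the same road suffer the same congestion but contribute to it differently. When each user selects a route selfishly, those who cause much delay may occupy edges that would serve others better. The *price of anarchy* (PoA) measures the resulting loss. It is the ratio of the total delay at a worst Nash equilibrium to the least possible total delay.

Kapoor and Shin [11] model this situation by *decomposable* delay functions. All users of an edge face the same delay, which is a polynomial of degree $\theta$ in the flows of the $k$ commodities. For non-atomic flows their upper and lower bounds agree for each fixed degree, and are of order $ak^{\theta-1}$, where $a$ is the largest coefficient.

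For atomic flows, where each commodity uses a single path, a wide gap remained. Their upper bound is $O(a^{\theta+2}N^{\theta+1})$ for polynomials with $N$ terms, and their lower bound is $\Omega(a)$. They also showed that *uniform* delays, where all edges have the same polynomial up to its constant term, reduce the dependence on $a$ to $\sqrt a$. That result is restricted to affine delays and two commodities.

In this paper we close these gaps, to within the factors and under the conditions listed in Section 1.2.

**Previous Work:** For polynomials of the aggregate flow, the non-atomic PoA is $4/3$ in the affine case [16] and $\Theta(\theta/\log\theta)$ in general [14]. The weighted atomic PoA is $(3+\sqrt5)/2$ in the affine case [2] and $\Theta(\theta/\log\theta)^{\theta+1}$ in general [1].

Exact values are also known for general classes of aggregate delays [3], for games whose costs depend on the number of users of each resource [8], and for two weighted players with affine aggregate delays [6]. These results do not cover delays that weigh the commodities differently from the social cost in the manner of [11]. Work on mixed autonomy [12] treats unequal contributions to congestion for non-atomic flows. Recent work on resource-dependent weights [17] concerns the existence of equilibria. We know of no improvement to the atomic bounds of [11].

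We use several established ideas. Summing equilibrium inequalities and estimating the sum edge by edge goes back to [2, 9] and was systematized in [15]. Giving each player its own multiplier comes from the primal-dual approach [4, 13]. Layered examples with geometrically varying demands appear in [3, 5, 7, 10]. In particular, our affine examples adapt the chain of [7], with two phases as in [5].

The main new ingredient is the choice of multipliers in Lemma 2.4, which adapts to how the $k$ demands are spread over different scales. The levels of our lower bound are sized to match it.

**Motivation.** Uniform delays describe a network built from one kind of road or router. General decomposable delays allow different edges to favor different traffic. Matching bounds tell us how much efficiency this difference can cost. They also identify the role of convexity, which is assumed in the model of [11] but is not used in its atomic upper bound. We therefore treat both the convex and the general case.

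### 1.1 Model and Definitions

A game consists of a directed network and at most $k$ commodities, also called players. Player $i$ routes a demand $r_i\in\mathbb N$ on one path from its source to its destination. We set $f_i(e)=r_i$ if this path contains the edge $e$, and $f_i(e)=0$ otherwise.

A *decomposable $\theta$-complete* delay function has the form
$$\Phi_e(f)=p_e(f)+c(e),\qquad p_e(f)=\sum_i a_i(e)f_i(e)^\theta+\text{cross terms}.$$
Each cross term is a monomial of degree $\theta$ in at least two of the variables $f_i(e)$. All the $a_i(e)$, and the coefficients of the cross terms that are present, lie in $[1,a]$. The constant $c(e)$ is nonnegative.

The parameter $a_{max}$ of [11] also bounds the constants. This makes no difference here, since our upper bounds allow arbitrary constants and our examples have none.

We let $L$ bound the number of cross terms on an edge. Thus an edge has at most $N=k+L+1$ terms, and we may assume $L\le k^\theta$. The delays are

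- *separable* if there are no cross terms;
- *convex* if every $p_e$ is convex on the nonnegative orthant;
- *uniform* if $p_e$ is the same polynomial on every edge, in which case we write $a_i$ for $a_i(e)$.

Separable delays are convex.

The delay $\Phi_P(f)$ of a path is the sum of the delays of its edges. A flow is a *Nash equilibrium* if no player can lower its delay by changing paths. The equilibrium is *strict* if every such change raises the delay. The social cost is
$$C(f)=\sum_eC_e(f),\qquad C_e(f)=\|f(e)\|_1\Phi_e(f).$$
The PoA of a class of games is the supremum of $C(f)/C(\hat f)$ over games in the class, equilibria $f$ and social optima $\hat f$.

Throughout the paper,
$$d=\theta-1,\qquad q=\frac{\theta+1}{2},$$
and the upright $\mathrm e$ is Euler's number. We write $z(S)=\sum_{i\in S}z_i$, and $h_s$ for the sum of all monomials of degree $s$ in a given set of variables.

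The notation $\Theta(x)^d$ denotes a quantity between $(c_1x)^d$ and $(c_2x)^d$, for absolute constants $c_1,c_2>0$. Constants in $O_\theta$, $\Omega_\theta$ and $\Theta_\theta$ depend only on $\theta$.

### 1.2 Results

**Results for Polynomial Delays:** Table 1 summarizes our bounds for $\theta\ge2$.

| Delays | Condition | Decomposable | Uniform |
|---|---|---|---|
| Separable [Theorem 2.6] | $k\ge\theta^3$ | $a\left(\frac{k}{\mathrm e\theta}\right)^{\theta-1}$ (†) | $a^{\frac1{\theta+1}}\left(\frac{k}{\mathrm e\theta}\right)^{\theta-1}$ (†) |
| Separable [Theorem 2.6] | $k\ge\theta$ | $a\,\Theta(k/\theta)^{\theta-1}$ | $a^{\frac1{\theta+1}}\,\Theta(k/\theta)^{\theta-1}$ |
| Convex [Theorem 2.7] | $k\ge2$ | $\Theta_\theta(ak^{\theta-1})$ | $\Theta_\theta(a^{\frac1{\theta+1}}k^{\theta-1})$ |

*Table 1: PoA for atomic flows († up to a factor between $\Omega(1/\theta)$ and $O(\theta^2)$).*

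- For convex decomposable delays and $k\ge\theta^2$, we also determine the dependence on the degree. The PoA is $a\,\Theta(k/\theta)^{\theta-1}$, regardless of how many cross terms are allowed.

- The non-atomic example of [11] is separable and has PoA at least $a(k-1)^{\theta-1}$. For the same $a$, $\theta$ and $k\ge\theta$, the separable atomic PoA is therefore smaller by a factor $\Omega(\theta)^{\theta-1}$. With aggregate delays, the atomic PoA is the one that is superexponentially larger.

- Without convexity, the exponent of $a$ rises to $(\theta+1)/2$. Theorem 3.3 gives the PoA up to a factor depending only on $\theta$, for every $L$ and every $k\ge6\theta^2\log_2(2a)$. In the parameters of [11], the bound $O(a^{\theta+2}N^{\theta+1})$ improves to
$$O_\theta\big(aN^{\theta-1}+a^{(\theta+1)/2}N^{(\theta-1)/2}\big).$$
This is best possible once $N\ge13\theta^2\log_2(2a)$.

**Results for Affine Delays:** When the number of commodities is unrestricted, we obtain exact values.

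| Delays | Upper bound in [11] | Lower bound in [11] | Exact value [Theorem 4.2] |
|---|---|---|---|
| Uniform | $\sqrt a+2$, for $k=2$ only | $(\sqrt a+2)/3$ | $\frac32+\frac{\sqrt5}4\left(\sqrt a+\frac1{\sqrt a}\right)$ |
| Decomposable | $1+\frac{a+\sqrt{a^2+4a}}2$ | $a$ | $1+\frac{a+\sqrt{a^2+4a}}2$ |

*Table 2: PoA for atomic flows with affine delays.*

### 1.3 Organization of the paper

Section 2 introduces two tools and treats convex delays. Section 3 removes the convexity assumption. Section 4 determines the PoA for affine delays.

## 2 Part I: Convex Polynomial Delays

### 2.1 A Weighted Variational Inequality and a Network Construction

Let $f$ be a Nash equilibrium with paths $P_i$, and let $\hat f$ be a social optimum. Let $S_e$ and $O_e$ be the sets of players using $e$ in $f$ and $\hat f$, respectively. Write $f^{+j}$ for the vector $f(e)$ with its $j$th coordinate set to $r_j$.

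**Lemma 2.1.** *If $z_i\ge r_i$ for every player $i$, then*
$$C(f)\le T:=\sum_e z(S_e)\Phi_e(f)\le\sum_e\sum_{j\in O_e}z_j\Phi_e(f^{+j}).$$

**Proof:** We have $C(f)=\sum_ir_i\Phi_{P_i}(f)$ and $T=\sum_iz_i\Phi_{P_i}(f)$. Player $j$ does not gain by moving to its path in $\hat f$. Multiply this inequality by $z_j$ and sum over $j$. ∎

We also use two estimates, valid for any flow $g$. The first is immediate, and the second follows from the Cauchy–Schwarz inequality:
$$\sum_jg_j(e)\big(a_j(e)g_j(e)^\theta+c(e)\big)\le C_e(g),\tag{1}$$
$$\Big(\sum_j\sqrt{a_j(e)}\,g_j(e)^q\Big)^2\le C_e(g).\tag{2}$$

We describe our examples as *schemes*. A scheme is a game with positive real demands and two kinds of edges. A *connector* has zero delay. A *link* has delay $s\cdot p$, where $s>0$ is its *length* and $p$ is a $\theta$-complete polynomial without a constant term.

**Lemma 2.2.** *Suppose the link polynomials of a scheme satisfy the conditions of one of the classes in Section 1.1. For a uniform class, this means that all links have the same polynomial. If $f$ is a strict equilibrium of the scheme and $\hat f$ is any feasible flow, then the PoA of the class is at least $C(f)/C(\hat f)$.*

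**Proof:** Strictness survives small perturbations, and costs are continuous. We may therefore assume that lengths and demands are rational. By homogeneity, we may then scale the demands to integers.

For a suitable large integer $M$, replace each link of length $s$ by a path of $Ms$ edges with delay $p$. Give each connector the polynomial of an arbitrary link. The resulting game is in the class.

As $M\to\infty$, its path delays divided by $M$ converge to those of the scheme. Hence $f$ is an equilibrium for large $M$, and the ratio of the two costs converges to $C(f)/C(\hat f)$. ∎

In all our schemes the links are vertex-disjoint and arranged in *rows*. Within a row, a connector joins the head of each link to the tail of the next.

Every player has a private source and destination and two designated routes, its *home* and its *alternative*. A route is a segment of a row, attached to the source and destination by connectors. There are no other edges. Thus every path stays within one row, and a player whose two routes lie in different rows has no other path.

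In each example, $f$ sends all players home and $\hat f$ sends all players along their alternatives.

### 2.2 PoA for Separable Delay Functions

For the rest of Part I, let $\theta\ge2$ and put
$$A=\begin{cases}a&\text{for decomposable delays,}\\ a^{1/(\theta+1)}&\text{for uniform delays.}\end{cases}$$

#### 2.2.1 A Lower Bound on PoA

With equal coefficients, one player causes $n^{\theta-1}$ times as much delay as $n$ equal players with the same total demand. A large player can therefore block a route that would be cheap for many small ones. For this to be wasteful, the large players must themselves be blocked, so we use a hierarchy of levels.

Let $k\ge\theta$. Level $0$ has $n_0=2$ players in the decomposable case and $n_0=1$ player in the uniform case. Level $j\ge1$ has
$$n_j=\lceil \mathrm e^{(j-1)/\theta}\rceil$$
players. We use levels $0,\dots,\ell$, where $\ell$ is maximal subject to $n_0+\dots+n_\ell\le k$. Since $n_1=1$, we have $\ell\ge1$ in the uniform case.

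*Routes.* Row $j$ contains one link for each player of level $j$, and this link is the player's home. For $j\ge1$, the alternative of each player of level $j$ is the whole of row $j-1$.

In the decomposable case, the alternative of a player of level $0$ is the home of the other player of level $0$, as in the two-edge example of [11]. In the uniform case, it is a separate link twice as long as the player's home.

*Delays.* In the decomposable case, the home of player $i$ has polynomial $af_i^\theta+\sum_{v\ne i}f_v^\theta$. In the uniform case, every link has polynomial $\sum_va_vf_v^\theta$, where $a_v=1$ on level $\ell$ and $a_v=a$ on the other levels.

*Demands and lengths.* Put $g_j=\mathrm e$ for all $j\ge1$, except that $g_\ell=\mathrm eA$ in the uniform case. Players of level $j$ have demand $r_j$, and lengths are chosen so that their delay under $f$ is $\Delta_j$, where
$$r_0=1,\qquad r_j=\frac{g_jr_{j-1}}{n_j},\qquad \Delta_0=\frac1{n_0},\qquad \Delta_j=n_{j-1}\Delta_{j-1}.$$

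*The equilibrium.* A player of level $j\ge1$ who deviates faces the delay $n_{j-1}\Delta_{j-1}=\Delta_j$ plus its own positive contribution. A player of level $0$ who deviates must use the other player's occupied home, or the longer link. Hence $f$ is a strict equilibrium.

The cost of level $j$ under $f$ is $E_j=n_jr_j\Delta_j$. It satisfies $E_0=1$ and $E_j=g_jE_{j-1}$. Thus $C(f)\ge \mathrm e^\ell$ in the decomposable case and $C(f)\ge A\mathrm e^\ell$ in the uniform case.

*The alternative flow.* On a link of row $j-1$, let $b_j$ be the ratio of the owner's coefficient to the coefficient of level $j$. In the decomposable case $b_j=a$. In the uniform case $b_j=1$ for $j<\ell$, and $b_\ell=a=A^{\theta+1}$. When row $j-1$ carries level $j$ and no one else, its cost is
$$E_j\cdot\frac{n_jr_j^\theta}{b_jr_{j-1}^\theta}=\frac{E_jg_j^\theta}{b_jn_j^{\theta-1}}.$$
Since $n_j^\theta\ge \mathrm e^{j-1}$, this is at most $\mathrm e^{\theta+1}n_j/a$ in the decomposable case and at most $\mathrm e^{\theta+1}n_j$ in the uniform case.

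It remains to account for level $0$. In the uniform case it costs $2\le \mathrm e^{\theta+1}n_0$. In the decomposable case it costs $1/a$ if $\ell=0$. If $\ell\ge1$, it shares row $0$ with level $1$, and that row costs
$$\frac{(1+\mathrm e)(1+\mathrm e^\theta)}a\le\frac{\mathrm e^{\theta+1}(n_0+n_1)}a.$$
Summing over the levels, in both cases we get
$$\frac{C(f)}{C(\hat f)}\ge\frac{A\mathrm e^\ell}{\mathrm e^{\theta+1}k}.$$

Finally, put $x=\mathrm e^{(\ell+1)/\theta}$. By the maximality of $\ell$,
$$k+1\le2+(\ell+1)+\sum_{i=0}^{\ell}\mathrm e^{i/\theta}\le2+\theta\ln x+\theta(x-1).$$
So $k/\theta\le x+\ln x$, which implies $x\ge k/\theta-\ln(k/\theta)$. Lemma 2.2 now gives the following.

**Lemma 2.3.** *For $k\ge\theta\ge2$, the PoA of separable delay functions is at least*
$$\frac{A}{\mathrm e^{\theta+2}\,k}\Big(\frac k\theta-\ln\frac k\theta\Big)^\theta.$$

#### 2.2.2 An Upper Bound on PoA

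The largest level of the example contains only about $k/\theta$ players. To show that such a loss is unavoidable, we choose multipliers under which each player outweighs all much smaller players together.

Define the *size* of player $i$ to be $u_i=r_i$ in the decomposable case and $u_i=a_i^{1/(\theta+1)}r_i$ in the uniform case. In both cases,
$$r_i\le u_i\le Ar_i,\qquad a_i(e)r_i^\theta\le Au_i^\theta,\qquad\Big(\sum_{j\in O_e}u_j^q\Big)^2\le C_e(\hat f).\tag{3}$$
The last inequality follows from (2). These statements do not require separability.

Number the players so that $u_1\le u_2\le\cdots$. Given $\beta>0$ and $t\ge1$, put $Q=t+k/\beta$. For $i=1,2,\dots$ in turn, define
$$J_i=\{j<i:t_ju_j<u_i\},\qquad t_i=Q-\frac{|J_i|}\beta,\qquad\lambda_i=\Big(\frac Q{t_i}\Big)^d,\qquad z_i=\lambda_iu_i.$$
The sets $J_i$ increase with $i$. Hence $t\le t_i\le Q$, the sequences $\lambda_i$ and $z_i$ are nondecreasing, and $1\le\lambda_i\le(Q/t)^d$.

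**Lemma 2.4.** *Let $\eta=\frac{\beta}{\mathrm ed}+\frac1t$. If $\eta\le1$, then $z(J_i)\le\eta z_i$ for every $i$.*

**Proof:** We use induction on $i$. Suppose that $J_i$ is nonempty, and let $j$ be its largest element. Then $J_j\subseteq J_i$, and $z(J_j)\le z_j$ by induction. The set $J_i\setminus J_j$ has $\beta(t_j-t_i)$ elements, each with multiplier at most $z_j$. Therefore
$$z(J_i)\le\big(\beta(t_j-t_i)+1\big)z_j.$$
Put $x=t_i/t_j\in(0,1]$. Since $t_ju_j<u_i$, we have $z_j/z_i\le x^d/t_j$, and so
$$\frac{z(J_i)}{z_i}\le\beta(1-x)x^d+\frac1t.$$
The maximum of $(1-x)x^d$ on $[0,1]$ is $d^d/(d+1)^{d+1}\le1/(\mathrm ed)$. ∎

**Lemma 2.5.** *Let $0<\varepsilon<1/3$ and $K=\frac{k}{(1-3\varepsilon)\mathrm ed}$. The PoA of separable delay functions is at most*
$$\frac{2A}{\varepsilon^2}\Big(K+\sqrt K+\frac1\varepsilon\Big)^d.$$

**Proof:** Take $\beta=(1-3\varepsilon)\mathrm ed$ and $t=\sqrt K+1/\varepsilon$. Then $Q=t+K\le t^2$, so $\lambda_j^2\le Q^d$ for all $j$. Lemma 2.4 gives $z(J_i)\le(1-2\varepsilon)z_i$.

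We claim that every edge satisfies
$$z(O_e)p_e(f)\le(1-\varepsilon)z(S_e)p_e(f)+\frac{AQ^d}\varepsilon C_e(\hat f).\tag{4}$$
This is trivial if $S_e$ is empty. Otherwise choose $i\in S_e$ maximizing $u_i^d/\lambda_i$. By (3),
$$p_e(f)\le A\sum_{v\in S_e}u_v^\theta\le A\,z(S_e)\frac{u_i^d}{\lambda_i}.$$

Let $O'=O_e\setminus J_i$. Every $j\in O'$ satisfies
$$\lambda_j^2\,\frac{u_i^d}{\lambda_i}\le Q^du_j^d.$$
For $j<i$, this follows from $\lambda_j\le\lambda_i$, $u_i\le t_ju_j$ and $\lambda_jt_j^d=Q^d$. For $j\ge i$, it follows from $u_i\le u_j$, $\lambda_i\ge1$ and $\lambda_j^2\le Q^d$.

Now $z(O_e)\le(1-2\varepsilon)z(S_e)+z(O')$. If $z(O')\le\varepsilon z(S_e)$, then (4) holds. Otherwise,
$$z(O')p_e(f)\le\frac A\varepsilon\,z(O')^2\,\frac{u_i^d}{\lambda_i}\le\frac{AQ^d}\varepsilon\Big(\sum_{j\in O'}u_j^q\Big)^2\le\frac{AQ^d}\varepsilon C_e(\hat f),$$
and (4) holds again.

Separability gives $\Phi_e(f^{+j})\le p_e(f)+a_j(e)r_j^\theta+c(e)$. Also $z_j\le AQ^dr_j$. Combining Lemma 2.1 with (1) and (4), we obtain
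$$T\le(1-\varepsilon)T+AQ^d\Big(\frac1\varepsilon+1\Big)C(\hat f).$$
Hence $C(f)\le T\le2A\varepsilon^{-2}Q^dC(\hat f)$. ∎

**Theorem 2.6.** *Let $k\ge\theta\ge2$. The PoA of atomic games with separable delay functions is $A\cdot\Theta(k/\theta)^{\theta-1}$, where $A=a$ in the decomposable case and $A=a^{1/(\theta+1)}$ in the uniform case. If $k\ge\theta^3$, then for absolute constants $c_1,c_2>0$,*
$$\frac{c_1}\theta\,A\Big(\frac k{\mathrm e\theta}\Big)^{\theta-1}\le PoA\le c_2\,\theta^2A\Big(\frac k{\mathrm e\theta}\Big)^{\theta-1}.$$

**Proof:** For the first statement, use Lemma 2.3 with $y-\ln y\ge y/2$, and Lemma 2.5 with $\varepsilon=1/6$.

Suppose that $y=k/\theta\ge\theta^2$. Then $\ln y\le\sqrt y\le y/\theta$, so $(y-\ln y)^\theta\ge y^\theta/4$. Lemma 2.3 gives the lower bound.

For the upper bound, take $\varepsilon=1/(3\theta)$ in Lemma 2.5. Then $K=\frac k{\mathrm e\theta}(1+\frac1d)^2\ge\theta^2/\mathrm e$, so
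$$K+\sqrt K+3\theta\le K\Big(1+\frac{10}\theta\Big).$$
The $d$th power of the right side is at most $\mathrm e^{12}(k/(\mathrm e\theta))^d$. ∎

### 2.3 PoA for Convex Delay Functions with Cross Terms

Cross terms allow many small players to block an edge jointly. The same multipliers handle this case, with different constants.

**Theorem 2.7.** *Let $\theta\ge2$.*

1. *For $k\ge\theta^2$, the PoA of convex decomposable $\theta$-complete delay functions is $a\cdot\Theta(k/\theta)^{\theta-1}$.*
2. *For every $k\ge2$, the PoA is $\Theta_\theta(ak^{\theta-1})$ for convex decomposable delays and $\Theta_\theta(a^{1/(\theta+1)}k^{\theta-1})$ for convex uniform delays.*

**Proof:** The lower bounds follow from Theorem 2.6 when $k\ge\theta$. For $2\le k<\theta$, use the scheme of Section 2.2.1 with two players. Its cost estimates do not need $k\ge\theta$, and they give a ratio of at least $A/(2\mathrm e^{\theta+1})$.

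For the upper bounds we may assume $k\ge\theta^2$, since the PoA is nondecreasing in $k$. Take $\beta=\mathrm ed/24$ and $t=24+k/\beta$. Then
$$\frac{13k}\theta\le Q\le\frac{60k}\theta,\qquad\lambda_i\le2^d,\qquad z(J_i)\le\frac{z_i}{12}.$$
Fix an edge with $S=S_e\neq\emptyset$, and put $D=\max\{\max_{i\in S}u_i,\ u(S)/\theta\}$. Let $B=A$ in the decomposable case and $B=\theta^\theta A$ in the uniform case.

*Step 1: $p_e(f)\le B(4D)^\theta$.* In the decomposable case, $p_e(f)\le a\,h_\theta((u_i)_{i\in S})$. Since $(1-x)^{-1}\le4^x$ on $[0,\frac12]$,
$$\frac{h_\theta((u_i)_{i\in S})}{(2D)^\theta}\le\prod_{i\in S}\Big(1-\frac{u_i}{2D}\Big)^{-1}\le4^{u(S)/(2D)}\le2^\theta.$$
In the uniform case, write $f(e)$ as a convex combination of vectors on the coordinate axes, with weights $u_i/u(S)$. Convexity gives
$$p_e(f)\le\sum_{i\in S}\frac{u_i}{u(S)}\,a_i\Big(\frac{u(S)r_i}{u_i}\Big)^\theta\le A\,u(S)^\theta\le BD^\theta.$$

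*Step 2: the set $J=\{j:Qu_j<D\}$ satisfies $z(J)\le z(S)/12$.* If $D=u_i$ for some $i\in S$, then $J\subseteq J_i$ and we are done. Otherwise $D=u(S)/\theta$. Then $u(J)\le kD/Q\le u(S)/13$, so $u(S\setminus J)\ge12u(J)$. Every member of $S\setminus J$ has a larger index than every member of $J$. The claim follows because $\lambda_i$ is nondecreasing.

*Step 3: the edge inequality.* Let $O'=O_e\setminus J$. If $z(O')>z(S)/12$, then $D\le z(S)<12z(O')$. Moreover, $D\le Qu_j$ for $j\in O'$. Step 1 and (3) then give
$$z(O')p_e(f)\le12\cdot4^\theta B\,z(O')^2D^d\le48B(16Q)^d\Big(\sum_{j\in O'}u_j^q\Big)^2\le48B(16Q)^dC_e(\hat f).$$
Together with Step 2, this shows that every edge satisfies
$$z(O_e)p_e(f)\le\tfrac16z(S_e)p_e(f)+48B(16Q)^dC_e(\hat f).\tag{5}$$

*Step 4: summation.* For nonnegative vectors $x$ and $y$, convexity and homogeneity give
$$p_e(x+y)\le(1-1/\theta)^{-d}p_e(x)+\theta^dp_e(y).$$
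Hence $\Phi_e(f^{+j})\le3p_e(f)+\theta^d\big(a_j(e)r_j^\theta+c(e)\big)$. Since $z_j\le2^dBr_j$, Lemma 2.1, (1) and (5) yield
$$T\le\tfrac12T+B\big(144(16Q)^d+(2\theta)^d\big)C(\hat f).$$
As $\theta\le k/\theta$, we conclude that $C(f)\le290B\,(960k/\theta)^d\,C(\hat f)$. ∎

## 3 Part II: Polynomial Delays Without Convexity

We now allow all decomposable $\theta$-complete delays with at most $L$ cross terms per edge, where $\theta\ge2$ and $0\le L\le k^\theta$. Define
$$\Gamma=\begin{cases}L^{(\theta-1)/2}&\text{if }L\le k^{\theta-1},\\ k^{\theta-1}L^{(\theta-3)/2}&\text{if }L>k^{\theta-1}\text{ and }\theta\ge3,\\ k^{1/2}&\text{if }L>k\text{ and }\theta=2.\end{cases}$$

### 3.1 A Lower Bound on PoA

The cross terms in the next example vanish under both $f$ and $\hat f$. They become positive only when a player deviates.

*Parameters.* Assume $L\ge1$ and $k\ge6\theta^2\log_2(2a)$. Let $n$ be the largest power of two not exceeding $\min\{k/(6\theta^2),L^{1/d}\}$. If $\theta\ge3$ and $L>k^d$, let $m$ be the largest power of two not exceeding $\min\{n,L/k^d\}$. Otherwise let $m=1$. In each of the three cases defining $\Gamma$,
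$$mn^d\le L,\qquad G:=m^{q-2}n^{d^2/2}=\Omega_\theta(\Gamma).$$
In the second case this uses $L/k^d\le k$, which gives $m=\Omega_\theta(L/k^d)$.

Let $\ell$ be the least positive integer with $4^\ell\ge a^qG$. For $0\le j\le\ell$, put
$$\omega_j=2^{\lfloor(\ell-j)/\theta^2\rfloor},\qquad n_j=\max\{1,n/\omega_j\}.$$
Put $m_0=1$, and $m_j=\max\{1,m/\omega_j\}$ for $j\ge1$. Level $j$ has $n_j$ players, divided into groups of $m_j$. This is possible because $m_j\le n_j$ and both are powers of two.

Since $a^qG\le(an)^{\theta^2}$, the number of players is at most
$$\ell+1+2\theta^2n\le2+\theta^2\log_2a+3\theta^2n\le k.$$

*Routes.* For $0\le j\le\ell$, row $j$ has one link for each group of level $j$. Row $\ell+1$ has a single link. The home of a player of level $j$ is the whole of row $j+1$. Its alternative is the link of its group in row $j$.

*Delays.* Rows $0$ and $\ell+1$ have polynomial $\sum_vf_v^\theta$. For $1\le j\le\ell$, the link of a group $I$ of level $j$ has polynomial
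$$\sum_vf_v^\theta+a\Big(\sum_{i\in I}f_i\Big)\,h_d\big((f_v)_{v\text{ in level }j-1}\big).$$
The polynomial $h_d$ here has between $n_{j-1}^d/d!$ and $n_{j-1}^d$ monomials. So the link has at most $mn^d\le L$ cross terms, each with coefficient $a$.

*Demands and lengths.* Players of level $j$ have demand $r_j$, where $r_0=1$ and
$$\Big(\frac{r_j}{r_{j-1}}\Big)^2=\frac{4\,d!\,n_{j-1}^{2-d}}{a\,m_j}.\tag{6}$$
All links of row $j$ have length $s_j$. We choose $s_1,\dots,s_{\ell+1}$ so that level $j$ has cost $4^j$ under $f$. For $1\le j\le\ell$, this means
$$\frac{n_j}{m_j}\,s_j\,n_{j-1}^2r_{j-1}^{\theta+1}=4^{j-1}.\tag{7}$$
We choose $s_0$ so that a player of level $0$ doubles its delay by deviating.

*The equilibrium.* Suppose a player of level $j\ge1$ deviates. Multiply its new delay by $n_jr_j$. Counting only the cross terms, the result strictly exceeds
$$n_jr_j\cdot s_j\,a\,r_j\,\frac{n_{j-1}^dr_{j-1}^d}{d!}=4^j,$$
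by (6) and (7). Its home delay multiplied by $n_jr_j$ is exactly $4^j$. Thus $f$ is a strict equilibrium, and $C(f)\ge4^\ell$.

*The alternative flow.* Under $\hat f$, level $0$ costs $2$. By (6) and (7), level $j\ge1$ costs
$$n_jm_js_jr_j^{\theta+1}=4^{j-1}\Big(\frac{m_j}{n_{j-1}}\Big)^2\Big(\frac{r_j}{r_{j-1}}\Big)^{2q}=\frac{4^{j-1}(4\,d!)^q}{a^q\,m_j^{q-2}\,n_{j-1}^{d^2/2}}.$$
Either $q\ge2$ or $m_j=m=1$. Also $\omega_j\le\omega_{j-1}$. Hence
$$m_j^{q-2}n_{j-1}^{d^2/2}\ge G\,\omega_{j-1}^{-\theta^2}\ge G\,2^{-(\ell-j+1)}.$$
Summing over the levels gives
$$C(\hat f)\le2+\frac{(4\,d!)^q\,4^\ell}{a^qG}\le\big(2+(4\,d!)^q\big)\frac{4^\ell}{a^qG}.$$
By Lemma 2.2 we have proved the following.

**Lemma 3.1.** *If $L\ge1$ and $k\ge6\theta^2\log_2(2a)$, then the PoA is $\Omega_\theta(a^{(\theta+1)/2}\,\Gamma)$.*

### 3.2 An Upper Bound on PoA

**Lemma 3.2.** *Let $f$ be a Nash equilibrium, $\hat f$ a social optimum, and $\rho=C(f)/C(\hat f)$. Then*
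$$1\le\Big(\frac{ak^d}\rho\Big)^{\frac1{\theta+1}}+\frac1\rho+d\,\Big(\frac{a^q\,\Gamma}\rho\Big)^{\frac1q}.$$

**Proof:** Apply Lemma 2.1 with $z_j=r_j$. The delay $\Phi_e(f^{+j})$ is at most $p_e(f)+a_j(e)r_j^\theta+c(e)$ plus the cross terms that become positive when $j$ joins $e$.

Such a cross term has the form $f_j^sf^\nu$. Here $j\in O_e\setminus S_e$, $1\le s\le d$, and $f^\nu$ is a monomial of degree $\theta-s$ in the variables of $S_e$. The term determines $j$, so at most $L$ pairs $(j,\nu)$ occur.

For fixed $s$, let $R_{e,s}$ be the sum of $r_j^{s+1}f^\nu$ over these pairs. By (1),
$$C(f)\le\sum_e\|\hat f(e)\|_1\,p_e(f)+C(\hat f)+a\sum_{s=1}^d\sum_eR_{e,s}.\tag{8}$$

We first bound the leading sum. We have $p_e(f)\le a\,h_\theta(f(e))\le a\|f(e)\|_1^\theta$, and so $p_e(f)^{\theta+1}\le a\,C_e(f)^\theta$. The power mean inequality gives $\|\hat f(e)\|_1^{\theta+1}\le k^dC_e(\hat f)$. Therefore
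$$\|\hat f(e)\|_1\,p_e(f)\le\big(ak^dC_e(\hat f)\big)^{\frac1{\theta+1}}C_e(f)^{\frac\theta{\theta+1}}.\tag{9}$$

Next, let $\max\{1,q/2\}\le\sigma\le q$. Hölder's inequality, followed by extending the sum to all pairs $(j,\nu)$, gives
$$R_{e,s}\le L^{1-1/\sigma}\,\|\hat f(e)\|_{\sigma(s+1)}^{s+1}\,\|f(e)\|_\sigma^{\theta-s}.$$
Since $\sigma(s+1)\ge q$ and $\theta-s\le d$, comparison of norms yields
$$R_{e,s}\le L^{1-1/\sigma}k^{d(1/\sigma-1/q)}\,\|\hat f(e)\|_q^{s+1}\,\|f(e)\|_q^{\theta-s}.$$
Choose $\sigma=q$, $q/2$ and $1$, respectively, in the three cases defining $\Gamma$. The factor in front of the norms then equals $\Gamma^{1/q}$. By (2),
$$R_{e,s}\le\Gamma^{1/q}\,C_e(\hat f)^{\frac{s+1}{\theta+1}}\,C_e(f)^{\frac{\theta-s}{\theta+1}}.\tag{10}$$

Sum (9) and (10) over the edges using Hölder's inequality, substitute in (8), and divide by $C(f)$. The lemma follows because $\rho\ge1$ implies $\rho^{-(s+1)/(\theta+1)}\le\rho^{-1/q}$. ∎

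**Theorem 3.3.** *Let $\theta\ge2$. The PoA of atomic games with at most $k$ commodities and decomposable $\theta$-complete delays with at most $L\le k^\theta$ cross terms per edge is*
$$O_\theta\big(ak^{\theta-1}+a^{(\theta+1)/2}\,\Gamma\big).$$
*This is tight up to a factor depending only on $\theta$ whenever $k\ge6\theta^2\log_2(2a)$.*

*In particular, if $N\ge13\theta^2\log_2(2a)$, the PoA over all games with at most $N$ terms per edge is*
$$\Theta_\theta\big(aN^{\theta-1}+a^{(\theta+1)/2}N^{(\theta-1)/2}\big).$$
*The upper bound holds for every $N$.*

**Proof:** One of the three terms in Lemma 3.2 is at least $1/3$, which gives the upper bound. Theorem 2.6 and Lemma 3.1 give the two terms of the lower bound.

For the upper bound in terms of $N$, use $k,L\le N$ and $\Gamma\le L^{(\theta-1)/2}$. For the lower bound, take $k=L=\lfloor(N-1)/2\rfloor$. ∎

When $L=0$, Lemma 3.2 and the weighted AM–GM inequality give $\rho\le ak^{\theta-1}+\theta+1$. This explicit bound is convenient for small degrees.

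## 4 Part III: Exact PoA for Affine Delays

In this section $\theta=1$ and the number of commodities is unrestricted.

### 4.1 Lower Bounds on PoA

Both examples are chains. There are players $0,1,\dots,2n$ and links $e_{-1},e_0,\dots,e_{2n}$, each forming its own row. The home of player $j$ is $e_j$, and its alternative is $e_{j-1}$. Link $e_j$ has length $s_j$, and $s_{-1}=s_0$.

We choose the lengths so that, under $f$, every player is indifferent between its two routes. Multiplying each $s_j$ by $(1-\delta)^j$ then makes $f$ strict. We apply Lemma 2.2 and let $\delta\to0$.

*Decomposable delays.* Link $e_j$ has coefficient $a$ for player $j$ and coefficient $1$ for all other players. Let $\tau$ be the positive root of $a\tau^2=a\tau+1$. For $j\ge0$, put $r_j=\tau^{-j}$ and $s_j=\tau^{2j}$. For $j\ge1$ we have $s_jar_j=s_{j-1}(ar_{j-1}+r_j)$, so the players are indifferent.

Each player has cost $a$ under $f$. Each player $j\ge1$ has cost $\tau^{-2}$ under $\hat f$. As $n\to\infty$, the ratio of the costs tends to
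$$a\tau^2=1+\frac{a+\sqrt{a^2+4a}}2.$$

*Uniform delays.* For $a=1$, the preceding example is uniform and gives $(3+\sqrt5)/2$. Let $a>1$, and define
$$x=\frac{1+\sqrt{5/a}}2,\qquad y=\frac{1+\sqrt{5a}}2.$$
These numbers satisfy
$$a(1+x-x^2)=y^2-y-1=\frac{5(a-1)}4=:\gamma>0.$$

Players $j\le n$ have $a_j=a$ and $\tau_j=x$. Players $j>n$ have $a_j=1$ and $\tau_j=y$. Write $w_j=a_jr_j$, and choose demands and lengths so that, for $j\ge1$,
$$w_{j-1}=\tau_jw_j,\qquad s_j=(1+\tau_j)s_{j-1}.$$
Then $s_jw_j=s_{j-1}(w_{j-1}+w_j)$, so the players are again indifferent.

Put $E_j=s_jw_j^2$, normalized so that $E_n=1$. Player $j$ has cost $E_j/a_j$ under $f$, and
$$\frac{E_j}{E_{j-1}}=\frac{1+\tau_j}{\tau_j^2}.$$
This ratio is greater than $1$ for $j\le n$ and less than $1$ for $j>n$. As $n\to\infty$, we have $E_0\to0$, and the costs of the two halves of the chain under $f$ tend to
$$\frac1a\sum_{i\ge0}\Big(\frac{x^2}{1+x}\Big)^i=\frac{1+x}\gamma,\qquad\sum_{i\ge1}\Big(\frac{1+y}{y^2}\Big)^i=\frac{1+y}\gamma.$$

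Under $\hat f$, the cost of each player $j\ge1$ is divided by $1+\tau_j$. The cost of each half therefore tends to $1/\gamma$, and the ratio tends to $(2+x+y)/2$. We have proved the following.

**Lemma 4.1.** *The PoA is at least $1+\frac12(a+\sqrt{a^2+4a})$ for decomposable affine delays, and at least $\frac32+\frac{\sqrt5}4(\sqrt a+1/\sqrt a)$ for uniform affine delays.*

### 4.2 Matching Upper Bounds

**Theorem 4.2.** *For every $a\ge1$, the PoA of atomic games with an unrestricted number of commodities is exactly*
$$\frac32+\frac{\sqrt5}4\Big(\sqrt a+\frac1{\sqrt a}\Big)$$
*for uniform affine delays, and exactly $1+\frac12(a+\sqrt{a^2+4a})$ for decomposable affine delays.*

**Proof:** Lemma 4.1 gives the lower bounds.

The decomposable upper bound is due to Kapoor and Shin [11]. They show that $\rho=C(f)/C(\hat f)$ satisfies $\rho\le\sqrt{a\rho}+1$, which also follows from (8) and (9) with $\theta=1$. Solving for $\rho$ gives the stated value.

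For uniform delays, put $\mu=1/\sqrt{5a}$ and $z_i=(1+\mu a_i)r_i$. On each edge let
$$W_e=p_e(f),\qquad\hat W_e=p_e(\hat f),\qquad Y_e=\|\hat f(e)\|_1,\qquad Z_e=z(O_e)=Y_e+\mu\hat W_e.$$
For $j\in O_e$, we have $\Phi_e(f^{+j})\le W_e+\hat W_e+c(e)$. Since $z(S_e)=\|f(e)\|_1+\mu W_e$, Lemma 2.1 gives
$$C(f)+\mu\sum_eW_e^2\le T\le\sum_eZ_e\big(W_e+\hat W_e+c(e)\big).$$
Using $Z_eW_e-\mu W_e^2\le Z_e^2/(4\mu)$, we obtain
$$C(f)\le\sum_e\Big(Z_e\big(\hat W_e+c(e)\big)+\frac{Z_e^2}{4\mu}\Big).$$

Edges with $Y_e=0$ contribute nothing. On any other edge, put $\xi=\hat W_e/Y_e\in[1,a]$. The contribution of this edge is at most $C_e(\hat f)$ multiplied by
$$1+\mu\xi+\frac{(1+\mu\xi)^2}{4\mu\xi}=\frac32+\frac{\sqrt5}4\Big(\frac\xi{\sqrt a}+\frac{\sqrt a}\xi\Big).$$
This function of $\xi$ is convex and takes the claimed value at both $\xi=1$ and $\xi=a$. ∎

## 5 Conclusion

We have given matching bounds on the price of anarchy of atomic flows with decomposable and uniform delays. For convex delays of fixed degree, the dependence on the coefficients is linear, and uniformity reduces it to a $(\theta+1)$th root. The number of cross terms affects the order of growth only when convexity is dropped.

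Pure equilibria need not exist for decomposable delays [11]. As in [15], our upper bounds also hold for the expected cost of mixed and coarse correlated equilibria, which always exist. The multipliers depend only on the game, so Lemma 2.1 holds in expectation. The edge estimates hold for every outcome, and Hölder's inequality can be applied over edges and outcomes together.

Some gaps remain. Theorem 2.6 leaves a factor polynomial in $\theta$. We have not determined the constant that replaces $1/\mathrm e$ when convex cross terms are present. Theorem 3.3 is not shown to be tight when $k<6\theta^2\log_2(2a)$.
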